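# The Exact Price of Privacy in False Discovery Rate Control with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DP-AdaPT procedure of Xia and Cai (2023) controls the false discovery rate (FDR) under a privacy constraint, but it has no power guarantee and its noise grows with the number of discoveries. We construct a private procedure that uses side information, needs no peeling size, and controls the FDR in finite samples under weaker dependence assumptions. We then prove that its number of discoveries is asymptotically optimal, including the constant, among valid private procedures based on the $p$-values. The optimum solves a convex variational problem in which privacy appears as a budget on Fisher information. The result covers dense and sparse signals, and the procedure does not need to know the model. In a sparse Gaussian example, it has full power at sensitivities polynomially larger than peeling can tolerate.

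*Key words and phrases: differential privacy; false discovery rate; Fisher information; side information.*

## 1 Introduction

### 1.1 Differential Privacy

A genomic study may publish thousands of statistics computed from the same participants. Together, these statistics can reveal who took part (Homer et al., 2008). Differential privacy (Dwork et al., 2006) prevents this by limiting the effect of any one record on the distribution of the output. The protection costs accuracy, and an analyst needs to know how much of that cost is unavoidable.

### 1.2 False Discovery Rate Control

Suppose that $R$ of $n$ hypotheses are rejected and that $V$ of these are null. The false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$, and its expectation is the FDR (Benjamini and Hochberg, 1995).

Without privacy, the optimal rules threshold the local false discovery rate (Sun and Cai, 2007). The AdaPT procedure of Lei and Fithian (2018) learns such thresholds from side information. It estimates the number of small null $p$-values by counting large ones. This paper finds the private counterpart of the optimal rule and shows how to learn it.

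### 1.3 Related Work and Contributions

The closest work is Xia and Cai (2023). Following Dwork, Su and Zhang (2021), they select a fixed number of hypotheses by peeling and release noisy $p$-values for them. Their main theorem gives $\mathrm{FDR}\le\alpha$ when the null $p$-values are mirror-conservative, mutually independent, and independent of the non-nulls. Wang et al. (2025) treat super-uniform $p$-values, choose the peeling size from the data, and bound the power loss of their method. Kuang, Gang and Xia (2026) point out that the Gaussian selection step in these two papers lacks a valid Gaussian privacy guarantee. They give a valid peeling method for $e$-values.

For lower bounds, Steinke and Ullman (2017) determine the worst-case sample complexity of a related selection problem up to constants. Gu and Cai (2026) obtain minimax rates for exact support recovery. None of these papers identifies the best possible power in a given model.

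We make three contributions.

1. We give a private procedure with finite-sample FDR control (Theorems 1 and 2). The non-null $p$-values may depend arbitrarily on the nulls, and the masked null $p$-values may depend arbitrarily on each other.
2. We prove a lower bound on the FDP of every private procedure based on the $p$-values, in a two-groups model with arbitrary side information (Theorem 3).
3. We show that our procedure attains the resulting limit on discoveries without knowing the model (Theorem 4, the main result). This holds for standard $(\varepsilon,\delta)$-privacy and for Gaussian privacy with a vanishing additive term.

Several ingredients are borrowed. Checking a data-dependent privacy cost before release is the propose-test-release method of Dwork and Lei (2009), applied to variable selection by Thakurta and Smith (2013). Paying only for queries near a threshold appears in Bun, Steinke and Ullman (2019) and Cohen and Lyu (2023). Dong, Su and Zhang (2021) and Alghamdi et al. (2023) relate Fisher information to the privacy of additive noise. Our lower bound is a tracing argument, and it uses the dual form of a Dirichlet energy due to Donsker and Varadhan (1975).

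Section 2 gives the definitions. Section 3 presents the procedure and the theorems, and Section 4 works out two examples. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Hypothesis $i$ has a $p$-value $p_i\in(0,1)$ and public side information $x_i$. Like Xia and Cai, we use the *score* $z_i=G^{-1}(p_i)$, where $G$ is a continuous, strictly increasing, symmetric distribution function on $\mathbb R$. Changing one record changes each score by at most $\Delta$. For standardized means of $N$ bounded records, $\Delta$ is of order $N^{-1/2}$.

A *procedure* $\mathcal M$ is a randomized map from $z\in\mathbb R^n$ to a rejection set. It may use the $x_i$ in any way. Two vectors are *neighbors* if $\|z-z'\|_\infty\le\Delta$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\beta_\mu(a)=\Phi(\Phi^{-1}(a)+\mu)$.

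**Definition 1.** Write $a=\mathbb P(\mathcal M(z)\in E)$ and $a'=\mathbb P(\mathcal M(z')\in E)$. The procedure is *$(\varepsilon,\delta)$-DP* if $a\le e^\varepsilon a'+\delta$ for all neighbors and all events $E$. It is *$(\mu,\delta)$-GDP* if always $a\le\beta_\mu(a')+\delta$.

The case $(\mu,0)$ is the $\mu$-GDP of Dong, Roth and Su (2022). Both bounds are concave in $a'$. They therefore survive randomized post-processing and averaging over pairs of neighbors.

**Lemma 1.**

1. (Dong, Roth and Su, 2022.) Adding $N(0,s^2/\mu^2)$ noise to a statistic of sensitivity $s$ is $\mu$-GDP. An adaptive composition of $\mu_j$-GDP steps is $(\sum_j\mu_j^2)^{1/2}$-GDP. Moreover, $\beta_\mu(a)\le e^\varepsilon a+\delta_\mu(\varepsilon)$, where
$$\delta_\mu(\varepsilon)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)$$
increases strictly from $0$ to $1$ with $\mu$.
2. (McSherry and Talwar, 2007.) If each $S_j$ has sensitivity at most $s$, drawing $j$ with probability proportional to $\exp\{\varepsilon S_j/(2s)\}$ is $(\varepsilon,0)$-DP.
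3. An $(\varepsilon,0)$-DP mechanism is $3\varepsilon$-GDP.

Part 3 holds because the log-odds of an event changes by at most $2\varepsilon$, while concavity of $\varphi\circ\Phi^{-1}$ gives
$$(\Phi^{-1})'(a)\le\sqrt{\pi/2}\,/\min(a,1-a).\tag{1}$$

### 2.2 Adaptive False Discovery Rate Control

A null score is *mirror-conservative* if $\mathbb P(z_i\in-A)\le\mathbb P(z_i\in A)$ for all Borel sets $A\subset(0,\infty)$. Let $\mathcal H_0$ be the set of nulls. Our only assumption for FDR control is the following.

**Condition N.** Given $(|z_i|)_{i\in\mathcal H_0}$, the null signs are independent, and each is at least as likely to be positive as negative.

Independent mirror-conservative nulls satisfy Condition N. So do statistics with the sign-flip property of Barber and Candès (2015). The condition places no restriction on the non-nulls.

## 3 Methodology

### 3.1 Private Rejection Rules

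We randomize the decisions and release no individual $p$-values. A *curve* is a locally absolutely continuous function $q:\mathbb R\to[0,1]$, read as a probability of rejection. The Fisher information that the decision carries about the score is
$$I_q(z)=\frac{q'(z)^2}{q(z)\{1-q(z)\}},\qquad 0/0=0.$$
It is convex in $q$ and vanishes where $q$ is constant.

A *rule* assigns to each hypothesis a curve $q_i$ with $\int I_{q_i}\,dz<\infty$ and a Borel set $C_i\subset(0,\infty)$. Its *mirror curves* are
$$r_i(z)=q_i(z)+\operatorname{sgn}(z)\,q_i(-|z|)\,\mathbf 1\{|z|\in C_i\}\in[0,2].$$
If $C_i=(0,\infty)$ and $q_i$ vanishes on $[0,\infty)$, then $r_i(z)=q_i(-z)$, as in AdaPT.

For a bandwidth $w>0$ and a function $h\ge0$, write $\bar h(z)=\mathbb E\,h(z+w\xi)$, where $\xi$ has density $e^{-|u|}/2$. Put
$$J_i=\min\{\overline{I_{q_i}},\,w^{-2}\},\qquad \eta=\Delta/w.$$

### 3.2 Sensitivity of a Rule

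**Lemma 2.** Let $|z-z'|\le\Delta$.

1. Each of $\bar q_i$, $1-\bar q_i$, $\bar r_i$ and $J_i$ changes by a factor of at most $e^\eta$ between $z$ and $z'$.
2. The function $\bar r_i-\bar q_i$ is odd, and it is nonnegative on $[0,\infty)$.
3. $2\,\mathrm{KL}\{\mathrm{Ber}(\bar q_i(z))\,\|\,\mathrm{Ber}(\bar q_i(z'))\}\le e^{3\eta}\Delta^2J_i(z)$.

Part 2 is the Laplace form of Theorem 1 of Xia and Cai (2023). The next lemma turns part 3 into a privacy guarantee without losing a constant factor.

**Lemma 3.** Let $P=\bigotimes_i\mathrm{Ber}(a_i)$ and $Q=\bigotimes_i\mathrm{Ber}(a_i')$. Suppose that, for each $i$, either $a_i=a_i'$ or their log-odds differ by at most $2\eta$. Let $\delta\in(0,1)$ and
$$\mu_0\ge\sqrt{2\,\mathrm{KL}(P\|Q)}+\eta\sqrt{\log(1/\delta)}.$$
Then a single randomized map sends $N(\mu_0,1)$ and $N(0,1)$ to laws $P^\circ$ and $Q^\circ$ on $\{0,1\}^n\cup\{\dagger\}$ such that $P^\circ\le P$ and $Q^\circ\le Q$ on $\{0,1\}^n$, and $P^\circ(\dagger)\le\delta$.

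### 3.3 The Differentially Private Algorithm

The analyst supplies a finite dictionary $\mathcal Q$ of rules, built from the side information, and a slack $t\in(0,1/10]$. Given $\alpha,\delta\in(0,1)$ and $\mu>0$, set
$$B=\frac{\mu^2}{\Delta^2},\qquad d=\log|\mathcal Q|+\frac1t,\qquad \Gamma=\frac{\log(en)}t,$$
$$\eta=\frac{t^4\min(1,\mu)}{d\log(en)+\sqrt{2\log(1/\delta)}},\qquad w=\frac\Delta\eta,\qquad \sigma=\frac{\eta}{t\mu}.$$
For each rule, the following statistics estimate its discoveries, false discoveries and information:
$$\widehat R=1+\sum_i\bar q_i(z_i),\qquad \widehat V=\frac{2d}t+\sum_i\bar r_i(z_i),\qquad \widehat I=\sum_iJ_i(z_i).$$
The utility of the rule is
$$S=\log\widehat R-\Gamma\log\max\Big\{1,\ \frac{e^{8t}\widehat V}{\alpha\widehat R},\ \frac{e^{8t}\widehat I}{B}\Big\}.$$

**Algorithm 1.** Let $N_1,N_2$ be independent standard normal variables.

1. Draw a rule from $\mathcal Q$ with probability proportional to $\exp\{t\mu S/(18\Gamma\eta)\}$. Use this rule below.
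2. If $e^{\sigma N_1}\widehat I>e^{-5t}B$, reject nothing and stop.
3. Draw $Y_i\sim\mathrm{Ber}(\bar q_i(z_i))$ independently.
4. If $e^{5t+\sigma N_2}\widehat V\le\alpha\sum_iY_i$, reject $\{i:Y_i=1\}$. Otherwise reject nothing.

**Theorem 1.** Algorithm 1 is $(\mu,\delta)$-GDP.

### 3.4 FDR Control

**Theorem 2.** Under Condition N, Algorithm 1 has $\mathrm{FDR}\le\alpha$ for every $n$ and every dictionary. Moreover, $\mathrm{FDP}\le\alpha+O_P(t)$ as $t\to0$, uniformly in all other quantities.

Either of the two privacy guarantees considered by Xia and Cai can be obtained from the algorithm.

**Corollary 1.** Both variants below have $\mathrm{FDR}\le\alpha$ under Condition N.

(a) Given $\varepsilon>0$ and $\delta_0\in(0,1)$, let $\mu$ solve $\delta_\mu(\varepsilon)=\delta_0$. Run Algorithm 1 with $(1-t)\mu$ and $\delta=\delta_0-\delta_{(1-t)\mu}(\varepsilon)$. This is $(\varepsilon,\delta_0)$-DP.

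(b) Given an integer cap $\bar m\ge1$, let $b=t\alpha(n+1)^{-\bar m}$. Run Algorithm 1 with $(1-t)\alpha$, $(1-t)\mu$ and $\delta=tb\min(1,\mu)/3$. If there are more than $\bar m$ rejections, keep $\bar m$ of them at random. With probability $t\alpha$, replace the result by a uniform draw from the sets of size at most $\bar m$. This is exactly $\mu$-GDP.

### 3.5 The Two-groups Model and Optimal Power

For the power analysis, let the pairs $(z_i,H_i)$ be independent, where $H_i=0$ denotes a null. Let $z_i$ have density $f_i$, and let $\ell_i(z)=\mathbb P(H_i=0\mid z_i=z)$. Side information enters through the dependence on $i$. We let $n\to\infty$ with $\alpha$, $\mu$ and $\varepsilon$ fixed. Everything else may depend on $n$.

For curves $q=(q_1,\dots,q_n)$, define
$$\mathcal R(q)=\sum_i\int q_if_i,\qquad \mathcal V(q)=\sum_i\int q_i\ell_if_i,\qquad \mathcal I(q)=\sum_i\int I_{q_i}f_i.$$

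**Definition 2.** For an integer $1\le m\le n$, the *private frontier* is
$$F(m)=\inf\Big\{\frac{\mathcal V(q)}m:\ \mathcal R(q)=m,\ \ \mathcal I(q)\le\frac{\mu^2}{\Delta^2}\Big\}.\tag{2}$$

Without the information constraint, (2) is the classical frontier obtained by thresholding $\ell_i$.

**Condition A.** There are $M\ge2$ and $L\ge\log n$ such that $L\Delta\to0$, $\sum_i\mathbb P(|z_i|>M-1)\to0$, and each $\log f_i$ is finite and $L$-Lipschitz on $[-M,M]$.

**Theorem 3.** Assume Condition A, and let each $\ell_i$ be $2L$-Lipschitz on $[-M,M]$. Let $m\to\infty$, fix $c\in(0,1)$, and put
$$\mathcal B=\{R\ge m,\ \mathrm{FDP}\le F(m)-c\}.$$
The following hold even for procedures that know the model.

(a) If the procedures are $(\mu,\delta_n)$-GDP with $\delta_n\to0$, then $\mathbb P(\mathcal B)\to0$.

(b) If they are $(\varepsilon,\delta_\mu(\varepsilon))$-DP, then $\limsup\mathbb P(\mathcal B)<1$.

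The scores do not identify $\ell_i$. Mirror-conservatism says that $\ell_i(-z)f_i(-z)\le\ell_i(z)f_i(z)$ for $z>0$. The largest function with this property and values in $[0,1]$ is
$$\ell_i^\star(z)=\min\{1,\ f_i(|z|)/f_i(z)\}.$$
Under Condition A it is $2L$-Lipschitz on $[-M,M]$. A procedure that is valid under the assumptions of Xia and Cai must be valid for $\ell^\star$. Let $F^\star$ be the frontier for $\ell^\star$.

To attain $F^\star$, we build the dictionary from a finite family $\mathcal W$ of *working models*. Each is an $n$-tuple $f^\circ$ of positive continuous functions on $[-M,M]$. Define $\mathcal R^\circ,\mathcal V^\circ,\mathcal I^\circ$ by integrating over $[-M,M]$, using $f^\circ$ and its own $\ell^\star$. Consider the convex program
$$\text{maximize }\mathcal R^\circ(q)\quad\text{subject to}\quad \mathcal V^\circ(q)\le e^{-9t}\alpha\,\mathcal R^\circ(q),\quad \mathcal I^\circ(q)\le e^{-9t}B,\tag{3}$$
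over curves that are constant on $(-\infty,-M]$ and on $[M,\infty)$. Take a feasible $q$ within a factor $1-t$ of the supremum, and let $C_i=\{u\in(0,M]:f_i^\circ(u)<f_i^\circ(-u)\}$. This gives one rule per working model, and it satisfies
$$\sum_i\int_{-M}^Mr_if_i^\circ=\mathcal V^\circ(q).\tag{4}$$
The complexity and approximation error of the family are
$$D=1+\log|\mathcal W|,\qquad a_n=\min_{f^\circ\in\mathcal W}\ \max_i\ \sup_{|z|\le M}|\log f_i(z)-\log f_i^\circ(z)|.$$

**Theorem 4.** Assume Condition A, and let $m\to\infty$.

(a) Suppose that $\limsup F^\star(m)<\alpha$, that $t\to0$, and that
$$a_n+\frac Dm+L\Delta\Big\{D\log n+\sqrt{\log(1/\delta)}\Big\}=o(t^6).\tag{5}$$
Then Algorithm 1 makes $R\ge(1-o_P(1))m$ discoveries. So do both variants in Corollary 1, with their own parameters in (3) and (5), and with $\bar m\ge m$.

(b) Suppose that $\liminf F^\star(m)>\alpha$. Then $R\ge(1-o_P(1))m$ is impossible for both of the following classes:

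- $(\mu,\delta_n)$-GDP procedures, with $\delta_n\to0$, that have $\mathrm{FDR}\le\alpha$ whenever the scores are independent and the nulls are mirror-conservative;
- $(\varepsilon,\delta_\mu(\varepsilon))$-DP procedures that have $\mathrm{FDP}\le\alpha+o_P(1)$ in all such models.

Algorithm 1 with $\delta\to0$ belongs to the first class, and the variant in Corollary 1(a) belongs to the second. Each is therefore asymptotically optimal in its class, and neither takes $m$ as an input. By Theorem 2, at least $(1-\alpha-o_P(1))m$ of the discoveries in part (a) are true when the nulls are mirror-conservative. If the working models are wrong, privacy and FDR control still hold.

## 4 Illustrations

Both examples are analytic. We take $n$ large, $t=1/\log n$ and $\delta=e^{-1/\Delta}$.

### 4.1 Smooth Side Information

Let the $x_i$ lie in a unit cube of fixed dimension. Suppose that $\log f_i(z)=h(z,x_i)$ for an unknown function $h$ that is $L$-Lipschitz for $|z|\le M$. Assume Condition A with known $L$ and $M$ bounded by powers of $\log n$.

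Since $f_1$ has mass near one on $[-M,M]$, the function $h$ is also bounded by a power of $\log n$. Discretizing its arguments and values gives a family with $a_n\le(\log n)^{-7}$ and $D\le(\log n)^{O(1)}$. Hence (5) holds whenever $\Delta\le n^{-c}$ and $m\ge n^c$ for some $c>0$. One procedure thus attains the frontier throughout this nonparametric class.

The constant in (2) matters. Suppose one adds $N(0,n/B)$ noise to every score, which exhausts the $\mu$-GDP budget, and then applies fixed thresholds. The resulting curves have $\mathcal I\le(2/\pi)B$, by the classical bound $\varphi^2/\{\Phi(1-\Phi)\}\le2/\pi$. This method leaves more than a third of the information budget unused.

### 4.2 Sparse Signals in an Unknown Region

Let $\mathcal D$ be an unknown member of a known family of $n^{O(1)}$ sets of hypotheses. Discs in a planar grid, as in the simulations of Xia and Cai, are an example. Fix $0<\vartheta<s\le1$, $\varrho>\vartheta$ and $\gamma>0$, and let $|\mathcal D|=\lceil n^s\rceil$.

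Each hypothesis in $\mathcal D$ is non-null with probability $n^{-\vartheta}$, and all others are null. Null scores are $N(0,1)$. Non-null scores are $N(-\theta,1)$ with $\theta=\sqrt{2\varrho\log n}$. Put
$$k=|\mathcal D|n^{-\vartheta},\qquad \Delta=n^{-\gamma/2},\qquad \gamma^\star=s-\frac{(\varrho+\vartheta)^2}{4\varrho}<s-\vartheta.$$

Condition A holds with $M=\log n$ and $L=2\log n$. Let $\mathcal W$ range over all regions and over grids of mesh $1/n$ for $\theta\in[0,\log n]$ and for the log non-null probability in $[-\log n,-1]$. Then $D=O(\log n)$ and $a_n=O(n^{-1}\log n)$.

Call a procedure *powerless* if $\mathbb P(R\ge ck,\ \mathrm{FDP}\le1-c)\to0$ for every $c\in(0,1)$.

**Proposition 1.**

(a) If $\gamma>\gamma^\star$, Algorithm 1 discovers a fraction $1-o_P(1)$ of the non-nulls.

(b) If $\gamma<\gamma^\star$, every $(\mu,\delta_n)$-GDP procedure with $\delta_n\to0$ is powerless.

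(c) If $\gamma<s-\vartheta$, every exactly $\mu$-GDP procedure is powerless.

Laplace peeling of size $m'$ composes $m'$ steps, each $(O(1/\sqrt{m'}),0)$-DP. By Lemma 1 it is exactly $O(1)$-GDP. Part (c) therefore covers the Laplace version of DP-AdaPT, for every peeling size and every updating strategy. It also covers the peeling methods of Dwork, Su and Zhang and of Kuang, Gang and Xia when they are applied to these scores.

For example, take $s=3/4$, $\vartheta=1/4$ and $\varrho=9/4$. These methods need $\Delta^{-2}\ge n^{1/2-o(1)}$, whereas Algorithm 1 succeeds at every exponent above $1/18$. Peeling pays for all $k$ discoveries. Algorithm 1 pays only for the roughly $n^{\gamma^\star}$ scores near the decision boundary.

## 5 Discussion

Privacy adds one constraint to the classical local false discovery rate problem: the expected Fisher information of the decisions cannot exceed $\mu^2/\Delta^2$. The resulting optimum can be attained with finite-sample FDR control.

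The results have several limits. The lower bounds concern procedures that see the data only through scores of sensitivity $\Delta$, and methods that inspect individual records may do better. Optimality is asymptotic, and the tuning constants were chosen to simplify the proofs. The dictionary is fixed in advance, whereas AdaPT is interactive. The running time is proportional to the size of the dictionary, which is superpolynomial in Section 4.1.

For exact $\mu$-GDP, Corollary 1(b) attains the frontier when (5) holds with $\log(1/\delta)$ of order $\bar m\log n$. Proposition 1(c) shows that some restriction of this kind is necessary. The general frontier for $\delta=0$ remains open.

## Appendix

### A Proof of Lemmas 2 and 3

*Proof of Lemma 2.* Omit the index $i$. The density $\lambda_w$ of $w\xi$ has a $1/w$-Lipschitz logarithm. Thus $\bar h(z)\le e^{|z-z'|/w}\bar h(z')$ for every $h\ge0$, which proves part 1.

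The function $h=r-q$ is odd and nonnegative on $(0,\infty)$. Its convolution with $\lambda_w$ is
$$\int_0^\infty h(u)\{\lambda_w(z-u)-\lambda_w(z+u)\}\,du,$$
which is odd and nonnegative for $z\ge0$. This proves part 2.

Part 3 is trivial if $q\equiv0$ or $q\equiv1$. Otherwise $0<\bar q<1$. Convexity gives $I_{\bar q}\le\overline{I_q}$. The Lipschitz bounds on $\log\bar q$ and $\log(1-\bar q)$ give $I_{\bar q}\le w^{-2}$. Hence $I_{\bar q}\le J$.

Put $a=\bar q(z)$ and $a'=\bar q(z')$. Between $z$ and $z'$, the product $\bar q(1-\bar q)$ stays within a factor $e^\eta$ of $a(1-a)$, because its two factors move in opposite directions. Therefore $(a-a')^2\le e^{2\eta}\Delta^2J(z)a(1-a)$, and
$$2\,\mathrm{KL}=2\int_a^{a'}\frac{u-a}{u(1-u)}\,du\le\frac{e^\eta(a-a')^2}{a(1-a)}\le e^{3\eta}\Delta^2J(z).\qquad\square$$

*Proof of Lemma 3.* We use a Skorokhod embedding of the log-likelihood ratio. Smith and Thakurta (2022) use Brownian motion in a related way for Gaussian mechanisms.

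Coordinates with $a_i=a_i'$ can be sampled separately, so we discard them and assume that some coordinate remains. Let $X$ be a Brownian motion with drift $\pm1/2$ under $\mathbb P_\pm$. For each $i$ in turn, run $X$ until its increment reaches
$$\log\frac{a_i}{a_i'}\qquad\text{or}\qquad\log\frac{1-a_i}{1-a_i'}.$$
These numbers have opposite signs. Record $Y_i=1$ in the first case and $Y_i=0$ in the second, and let $\tau_i$ be the time used. Optional stopping of the martingales $e^{\mp X}$ shows that $Y\sim P$ under $\mathbb P_+$ and $Y\sim Q$ under $\mathbb P_-$.

Under $\mathbb P_+$ the $\tau_i$ are independent. Wald's identity gives $\sum_i\mathbb E\tau_i=K$, where $K=2\,\mathrm{KL}(P\|Q)$.

Now start the motion anywhere in an interval of length at most $2\eta$. Its increment $Z$ at the exit time $\tau$ satisfies $\mathbb Ee^{-Z}=1$. Hoeffding's lemma gives $\mathbb EZ\le\eta^2/2$, so $\mathbb E\tau\le\eta^2$. Apply the Markov property repeatedly to $\tau^j=j\int_0^\tau(\tau-u)^{j-1}du$. This gives $\mathbb E\tau_i^j\le j!\,\eta^{2j-2}\,\mathbb E\tau_i$. Consequently, for $0<\lambda<\eta^{-2}$,
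$$\mathbb P_+\Big(\sum_i\tau_i>\mu_0^2\Big)\le\exp\Big\{-\lambda\mu_0^2+\frac{\lambda K}{1-\lambda\eta^2}\Big\}.$$
Choose $1-\lambda\eta^2=\sqrt K/\mu_0$. The bound becomes $\exp\{-(\mu_0-\sqrt K)^2/\eta^2\}\le\delta$.

Output $Y$ if $\sum_i\tau_i\le\mu_0^2$, and output $\dagger$ otherwise. This uses only the path on $[0,\mu_0^2]$. Given its endpoint, that path is the same Brownian bridge under both laws. After an affine change, the endpoint is $N(\mu_0,1)$ or $N(0,1)$. $\square$

### B Proof of Theorem 1

By Lemma 2, the logarithms of $\widehat R$, $\widehat V$ and $\widehat I$ have sensitivity at most $\eta$. If $\widehat I$ vanishes anywhere, it vanishes identically and reveals nothing. Thus $S$ has sensitivity at most $3\Gamma\eta$. By Lemma 1, Step 1 is $t\mu$-GDP, and so is each of the releases $e^{\sigma N_1}\widehat I$ and $e^{\sigma N_2}\widehat V$.

Fix an ordered pair of neighbors $(z,z')$. We define a modified algorithm $\mathcal M^\circ$ on these two inputs by changing Step 3. There are two cases for the selected rule.

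If $\widehat I(z)>e^{-4t}B$, let Step 3 output $\dagger$ on both inputs. On input $z$, this step is reached with probability at most $\Phi(-t/\sigma)\le\delta$.

If $\widehat I(z)\le e^{-4t}B$, Lemma 2 shows that the two laws of $Y$ have log-odds within $2\eta$, and that
$$\sqrt{2\,\mathrm{KL}}+\eta\sqrt{\log(1/\delta)}\le(e^{3\eta/2-2t}+t^4)\mu\le(1-t)\mu.$$
Replace these laws by those of Lemma 3, with $\mu_0=(1-t)\mu$.

Let $\mathcal M^\circ$ return $\dagger$ whenever Step 3 does. Since $3t^2+(1-t)^2\le1$, composition shows that $\mathcal M^\circ$ is $\mu$-GDP on $\{z,z'\}$. On ordinary outputs its laws are dominated by those of $\mathcal M$, and $\mathbb P(\mathcal M^\circ(z)=\dagger)\le\delta$. Therefore
$$\mathbb P(\mathcal M(z)\in E)\le\mathbb P(\mathcal M^\circ(z)\in E)+\delta\le\beta_\mu\{\mathbb P(\mathcal M(z')\in E)\}+\delta.\qquad\square$$

### C Proof of Theorem 2 and Corollary 1

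*Proof of Theorem 2.* We use a simultaneous exponential bound in the spirit of Katsevich and Ramdas (2020). For each rule, put
$$V_0=\sum_{i\in\mathcal H_0}\bar q_i(z_i),\qquad U_0=\sum_{i\in\mathcal H_0}\bar r_i(z_i).$$
For $u,v\in[0,1]$, convexity gives
$$(1+t)^u(1-t)^v\le(1+tu)(1-tv)\le1+t(u-v).$$
Apply this with $u=\bar q_i(z_i)/2$ and $v=\bar r_i(z_i)/2$. Given the null magnitudes, the resulting factors are independent. Each has conditional mean at most one, by Condition N and Lemma 2. Hence
$$W=\frac1{|\mathcal Q|}\sum_{\mathcal Q}(1+t)^{V_0/2}(1-t)^{U_0/2}\qquad\text{satisfies}\qquad\mathbb EW\le1.$$

Each summand is at most $|\mathcal Q|W$. Take logarithms, and use $\log W\le W$, $\log(1+t)\ge t/(1+t)$ and $-\log(1-t)\le t/(1-t)$. For all rules simultaneously,
$$V_0\le\frac{1+t}{1-t}\Big\{U_0+\frac{2\log|\mathcal Q|+2W}t\Big\}\le e^{3t}(1+tW)\widehat V,$$
where the last step uses $\widehat V\ge2/t^2$.

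By Step 4,
$$\mathrm{FDP}\le\alpha e^{-5t-\sigma N_2}\,\frac{\sum_{i\in\mathcal H_0}Y_i}{\widehat V},$$
where $Y$ may be drawn even if Step 2 stops. Given the scores and the selected rule, the last ratio is independent of $N_2$. Its conditional mean is at most $e^{3t}(1+tW)$, and its conditional variance is at most $t^2e^{3t}(1+tW)/2$.

Since $\sigma\le t^3$, we obtain $\mathrm{FDR}\le\alpha e^{-2t+\sigma^2/2}(1+t)\le\alpha$. The Markov and Chebyshev inequalities give $\mathrm{FDP}\le\alpha+O_P(t)$. $\square$

*Proof of Corollary 1.* Part (a) follows from Lemma 1 and Theorems 1 and 2.

In part (b), random thinning preserves the expected FDP, and the replacement adds at most $t\alpha$. The output is $((1-t)\mu,\delta)$-GDP by post-processing. There are at most $(n+1)^{\bar m}$ outputs, so every nontrivial event has probability in $[b,1-b]$. With $a,a'$ as in Definition 1, inequality (1) gives
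$$\Phi^{-1}(a)\le\Phi^{-1}(a-\delta)+3\delta/b\le\Phi^{-1}(a')+\mu.\qquad\square$$

### D Proof of Theorem 3

**Lemma 4.** For any curves $q$,
$$mF(m)\le\mathcal V(q)+|\mathcal R(q)-m|+m\{\mathcal I(q)/B-1\}_+.$$

*Proof.* We may assume $\mathcal I(q)<\infty$. Mix $q$ with the constant $0$ or $1$ to make $\mathcal R=m$. This raises $\mathcal V$ by at most $|\mathcal R(q)-m|$, and by convexity it does not raise $\mathcal I$. If $\mathcal I(q)>B$, mix again with the constant $m/n$, giving that constant the weight $1-B/\mathcal I(q)$. The result is feasible in (2), and $\mathcal V$ rises by at most $m$ times this weight. $\square$

To prove the theorem, pass to a subsequence on which $\mathbb P(\mathcal B)$ tends to its upper limit $\omega$. We construct a test between neighboring inputs whose advantage is too large unless $\omega$ is as claimed.

**Step 1: reduction to a lattice.** If $R\ge m$, keep $m$ of the rejections at random. Otherwise output any fixed set of size $m$. This post-processing gives a vector $Y\in\{0,1\}^n$ with $\sum_iY_i=m$. Put
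$$\Lambda(z,y)=\sum_iy_i\ell_i(z_i).$$
On $\{R\ge m\}$, thinning changes the FDP by $O_P(m^{-1/2})$. Given $(z,Y)$, the number of selected nulls has mean $\Lambda(z,Y)$ and variance at most $m$. Hence
$$\mathcal B'=\{\Lambda(z,Y)\le m(F(m)-c/2)\}$$
has probability at least $\omega-o(1)$.

Condition on $\max_i|z_i|\le M$ and on the residues of all $z_i$ modulo $\Delta$. For each $n$, fix residues for which $\mathcal B'$ still has probability at least $\omega-o(1)$. All probabilities below are conditional on this choice.

The $z_i$ are now independent. Each lives on a finite progression of spacing $\Delta$, with masses $\nu_i(a)\propto f_i(a)$. Comparing $\Delta f_i(a)$ with the integral over an adjacent cell, Condition A gives
$$\nu_i(a)=(1+o(1))\Delta f_i(a)$$
uniformly. It also shows that the masses of the endpoints, summed over $i$, are $o(1)$.

Let $K_i$ be the Markov kernel that moves from $a$ to an adjacent point $a'$ with probability $\frac12\min\{1,\nu_i(a')/\nu_i(a)\}$, and otherwise stays at $a$. It is reversible for $\nu_i$. Each move has probability between $\frac12e^{-L\Delta}$ and $\frac12$.

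**Step 2: a discrete variational problem.** For functions $q_i$ from the lattices to $[0,1]$, put $\psi_{i,1}=\sqrt{q_i}$ and $\psi_{i,0}=\sqrt{1-q_i}$. Define
$$e_i(a)=\frac12\sum_{a'}K_i(a,a')\sum_{y=0}^1\{\psi_{i,y}(a)-\psi_{i,y}(a')\}^2=1-\sum_{y=0}^1\psi_{i,y}(a)K_i\psi_{i,y}(a),$$
$$\mathcal E=\sum_i\mathbb Ee_i(z_i),\qquad \mathcal R_\Delta=\sum_i\mathbb Eq_i(z_i),\qquad \mathcal V_\Delta=\sum_i\mathbb E(q_i\ell_i)(z_i).$$
The energy $\mathcal E$ is continuous and convex in $q$, and it vanishes on constants.

Let $E_0=\mu^2/8$. By the minimax theorem, $\mathcal V_\Delta+\kappa(\mathcal E-E_0)$ has a saddle point $(q,\kappa)$ when it is minimized over $\{\mathcal R_\Delta=m\}$ and maximized over
$$\kappa\in[\,cm/(8E_0),\ m/E_0\,].$$
Fix this point and call its value $U$. Comparison with the constant $m/n$ gives $\kappa\mathcal E\le m$, so $\mathcal E=O(1)$. Maximality in $\kappa$ gives
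$$U\ge\mathcal V_\Delta+m(\mathcal E/E_0-1)_+-cm/8.\tag{6}$$

The function $v\mapsto\min\{\mathcal V_\Delta+\kappa\mathcal E:\mathcal R_\Delta=v\}$ is convex on $[0,n]$. Mixing with the constants $0$ and $1$ shows that it is nondecreasing and $1$-Lipschitz. It therefore has a subgradient $\tau\in[0,1]$ at $m$. Put $u_i=(\tau-\ell_i)/\kappa$, so that $|u_i|\le1/\kappa$. Then each $q_i$ minimizes
$$\mathbb E\{e_i(z_i)-u_i(z_i)q_i(z_i)\}\tag{7}$$
over all functions with values in $[0,1]$.

**Step 3: dual functions.** We claim that there are strictly positive functions $\chi_{i,0},\chi_{i,1}$ such that
$$b_i(a,y):=1-\frac{K_i\chi_{i,y}(a)}{\chi_{i,y}(a)}$$
satisfies
$$0\le b_i(a,y)-u_i(a)\{y-q_i(a)\}-e_i(a)\le|y-q_i(a)|/\kappa.\tag{8}$$
Omit $i$ and consider three cases.

First suppose that $q$ is neither identically $0$ nor identically $1$. If $q$ vanished somewhere, it would vanish next to a point where it is positive. Raising it there to $h$ would change (7) by $-C\sqrt h+O(h)$ with $C>0$, contradicting minimality. The value $1$ is excluded in the same way. So $0<q<1$, and we take $\chi_y=\psi_y$. Stationarity gives $b(a,1)-b(a,0)=u(a)$. The definition of $e$ gives $q(a)b(a,1)+(1-q(a))b(a,0)=e(a)$. Together these show that the middle expression in (8) is zero.

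Next suppose that $q\equiv0$. Take $\chi_0=1$. Let $\chi_1$ be the positive Perron–Frobenius eigenvector for the least eigenvalue $\lambda$ of the self-adjoint operator $\mathrm{Id}-K-u$ on $L^2(\nu)$. Testing with a constant gives $\lambda\le1/\kappa$. At $q=h\chi_1^2$, the objective (7) equals $h\lambda\|\chi_1\|^2+O(h^2)$, so $\lambda\ge0$. Since $b(a,1)=u(a)+\lambda$ and $b(a,0)=0$, (8) follows.

The case $q\equiv1$ is symmetric, with the operator $\mathrm{Id}-K+u$.

We next show that these functions vary slowly. By (8), each $\chi=\chi_{i,y}$ satisfies $K\chi/\chi-1\le1/\kappa$. Let $\rho\le1$ be the least ratio $\chi(a)/\chi(a')$ over ordered adjacent pairs. At a point $a$ where it is attained,
$$\frac1\kappa\ge\frac{e^{-L\Delta}}2\Big(\frac1\rho-1\Big)-\frac{1-\rho}2=\frac{(1-\rho)(e^{-L\Delta}-\rho)}{2\rho}.$$
Thus $\rho\ge e^{-L\Delta}-\sqrt{2/\kappa}$, which tends to one. There is therefore a sequence $\zeta\to0$ such that
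$$|\log\chi_{i,y}(a)-\log\chi_{i,y}(a')|\le\zeta\tag{9}$$
for all $i$, $y$ and adjacent $a,a'$. In particular, $\max_{i,a}e_i(a)\to0$.

**Step 4: comparison with the frontier.** Write $q_i=\sin^2\phi_i$ with $\phi_i\in[0,\pi/2]$. Interpolate $\phi_i$ linearly between lattice points and extend it by constants. This defines curves $\tilde q_i$. By (9), uniformly on each cell $[a,a+\Delta]$,
$$\tilde q_i=(1+o(1))q_i(a),\qquad f_i=(1+o(1))\nu_i(a)/\Delta,\qquad \ell_i=\ell_i(a)+o(1).$$
Hence $\mathcal R(\tilde q)=m+o(m)$ and $\mathcal V(\tilde q)=\mathcal V_\Delta+o(m)$.

Let $h=o(1)$ be the increment of $\phi_i$ on the cell. The cell contributes $(1+o(1))\,4\nu_i(a)h^2/\Delta^2$ to $\mathcal I(\tilde q)$. Its contribution to $\mathcal E$ is
$$4\nu_i(a)K_i(a,a+\Delta)\sin^2(h/2)=(1+o(1))\,\nu_i(a)h^2/2.$$
Thus $\mathcal I(\tilde q)/B=\mathcal E/E_0+o(1)$. Lemma 4 and (6) now give
$$U\ge m\{F(m)-c/8-o(1)\}.\tag{10}$$

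**Step 5: a pair of neighbors.** Given $(z,Y)$, draw $z_i'\sim K_i(z_i,\cdot)$ independently. Let $P$ be the law of $(z,z',Y)$. Let $Q$ be its law when $Y$ is computed from $z'$ instead. The privacy inequality holds between $P$ and $Q$, because $z$ and $z'$ are always neighbors. By reversibility, $Q$ is the image of $P$ under swapping $z$ and $z'$.

We work under $P$. The sums $\sum_i(u_iq_i)(z_i)$ and $\sum_ie_i(z_i)$ have variances at most $m/\kappa^2$ and $\mathcal E\max_{i,a}e_i(a)$, respectively. Both variances tend to zero. Since $\sum_iY_i=\mathcal R_\Delta=m$, (8) gives
$$\sum_ib_i(z_i,Y_i)\ge\frac{\mathcal V_\Delta-\Lambda(z,Y)}\kappa+\mathcal E-o_P(1)=E_0+\frac{U-\Lambda(z,Y)}\kappa-o_P(1).\tag{11}$$

Inequality (8) also gives $|b_i|\le2(Y_i+q_i)/\kappa+e_i$. The maximum of these bounds is $o(1)$ and their sum is $O_P(1)$. Hence $\sum_ib_i(z_i,Y_i)^2=o_P(1)$.

Both conclusions hold with $z'$ in place of $z$, since $z'$ has the same law as $z$. Moreover,
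$$|\Lambda(z,Y)-\Lambda(z',Y)|\le2L\Delta m=o(m).$$

Let $\mu'=\mu\sqrt{1+c/4}$. Call a pair $(z,y)$ *good* if
$$\sum_ib_i(z_i,y_i)\ge\mu'^2/8\qquad\text{and}\qquad\sum_ib_i(z_i,y_i)^2\le h_n,$$
where $h_n\to0$ sufficiently slowly. On $\mathcal B'$, (10) and $\kappa\le m/E_0$ bound the right side of (11) below by $(1+3c/8)E_0-o_P(1)$. Thus both $(z,Y)$ and $(z',Y)$ are good on $\mathcal B'$, outside an event of probability $o(1)$.

**Step 6: the test.** Put
$$T_i=\log\frac{\chi_{i,Y_i}(z_i)}{\chi_{i,Y_i}(z_i')},\qquad T=\sum_iT_i,\qquad \hat v=\sum_iT_i^2.$$
The swap changes the sign of $T$ and preserves $\hat v$. We claim that, for each fixed real $s$ and uniformly over good pairs,
$$P(T>s\sqrt{\hat v}\mid z,Y)\ge\Phi(\mu'/2-s)-o(1).\tag{12}$$

Condition on a good pair. The $T_i$ are independent, $|T_i|\le\zeta$, and $\mathbb E(1-e^{-T_i})=b_i$. Put $v_i=\mathbb ET_i^2$ and $v=\sum_iv_i$. Taylor's formula gives $\mathbb ET_i=b_i+(\frac12+O(\zeta))v_i$. It follows that
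$$\mathbb ET\ge\frac{\mu'^2}8+\Big(\frac12-o(1)\Big)v,\qquad \operatorname{Var}T=v-O(h_n+\zeta^2v),\qquad \operatorname{Var}\hat v\le\zeta^2v.$$

It suffices to consider sequences of good pairs along which $v$ has a limit in $[0,\infty]$. If the limit is $0$ or $\infty$, Chebyshev's inequality shows that the probability in (12) tends to one. Otherwise, Lindeberg's theorem gives $(T-\mathbb ET)/\sqrt{\hat v}\Rightarrow N(0,1)$. Then (12) follows from $\mu'^2/8+v/2\ge\mu'\sqrt v/2$.

Let $E$ be the event that both pairs are good and $T>s\sqrt{\hat v}$. By the swap, $Q(E)$ is at most the $P$-probability that $(z,Y)$ is good and $T<-s\sqrt{\hat v}$. Applying (12) at $s$ and at $-s$ gives
$$P(E)\ge\omega\,\Phi(\mu'/2-s)-o(1),\qquad Q(E)\le\Phi(-\mu'/2-s)+o(1).$$

In case (a), privacy implies $\omega\,\Phi(\mu'/2-s)\le\Phi(\mu-\mu'/2-s)$ for every $s$. Since $\mu'>\mu$, letting $s\to\infty$ gives $\omega=0$.

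In case (b), suppose that $\omega=1$ and take $s=\varepsilon/\mu'$. Privacy then gives $\delta_{\mu'}(\varepsilon)\le\delta_\mu(\varepsilon)$, which contradicts Lemma 1. $\square$

### E Proof of Theorem 4

*Part (a).* Write $\alpha'$ and $B'$ for the level and budget with which Algorithm 1 is run. In all three versions, $\alpha'\to\alpha$ and $B'\ge e^{-3t}B$. Condition (5) implies
$$a_n=o(t),\qquad Lw=o(t),\qquad d/t=o(tm),\qquad t^2m\to\infty.$$
Since $L\ge\log n$, it also implies $ne^{-1/w}\to0$ and $e^{-1/w}=o(t)$.

Choose curves $q$ that are feasible for $F^\star(m)$ and have $\mathcal V(q)\le\alpha_1m$, where $\alpha_1<\alpha$ is fixed. Make them constant on each side of $[-M,M]$. Let $f^\circ$ attain $a_n$. Replacing $f$ by $f^\circ$ changes each of the three functionals on $[-M,M]$ by a factor of at most $e^{a_n}$.

By convexity of $\mathcal I^\circ$, the curves $e^{-13t}q$ are feasible in (3) for large $n$. The dictionary rule for $f^\circ$ therefore has objective value $m^\circ\ge(1-o(1))m$.

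We now evaluate the utility of this rule. For every $h\ge0$, Condition A and Fubini's theorem give
$$\mathbb E[\bar h(z_i);\,|z_i|\le M-1]\le\frac1{1-Lw}\int_{-M}^Mhf_i+e^{-1/w}\sup_{|u|>M}h(u),$$
$$\mathbb E\,\bar h(z_i)\ge(1-Lw-e^{-1/w})\int_{-M+1}^{M-1}hf_i.$$
Here we used $\mathbb Ee^{Lw|\xi|}=1/(1-Lw)$, $\mathbb E|\xi|=1$ and $\mathbb P(w|\xi|>1)=e^{-1/w}$.

Apply the first bound to the mirror curves, using (4), and to the information functions, which vanish outside $[-M,M]$. Apply the second bound to the rejection curves. The summands of $\widehat R$, $\widehat V$ and $\widehat I$ are independent and bounded by $1$, $2$ and $w^{-2}=o(t^2B')$, respectively. Also, $\max_i|z_i|\le M-1$ with probability tending to one. Chebyshev's inequality therefore gives, with probability tending to one,
$$\widehat R\ge e^{-t/2}m^\circ,\qquad \widehat V\le e^{-17t/2}\alpha'm^\circ,\qquad \widehat I\le e^{-8t}B'.$$
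On this event the rule incurs no penalty, so its utility is at least $\log m-o(1)$.

Step 1 of the algorithm loses more than $18\Gamma\eta d/(t\mu)$ in utility with probability at most $|\mathcal Q|e^{-d}=e^{-1/t}$, where $\mu$ is the value used in the run. That loss is at most $18t^2$. Hence the selected rule has $S\ge\log m-o(1)\ge0$ with probability tending to one. Since $\log\widehat R\le\log(en)=t\Gamma$, it satisfies
$$\widehat R\ge(1-o(1))m,\qquad e^{7t}\widehat V\le\alpha'\widehat R,\qquad \widehat I\le e^{-7t}B'.$$

With probability tending to one, we also have $\sigma\max(|N_1|,|N_2|)\le t$ and $\sum_iY_i\ge e^{-t}\widehat R$. Both checks then pass, and $R\ge(1-o(1))m$. A cap $\bar m\ge m$ preserves this bound, and the replacement in Corollary 1(b) has probability $t\alpha\to0$.

*Part (b).* The law of $R$ depends only on the $f_i$, so we may generate the labels from $\ell^\star$. Given these labels, the scores are independent and the nulls are mirror-conservative.

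Choose $0<3c<\liminf F^\star(m)-\alpha$ and put $m'=\lceil(1-c)m\rceil$. By Lemma 4, $F^\star(m')\ge F^\star(m)-c\ge\alpha+2c$ for large $n$. Suppose that $\mathbb P(R\ge m')\to1$.

In the first class, Theorem 3(a) gives $\mathbb P(\mathrm{FDP}>\alpha+c)\to1$. This contradicts FDR control. In the second class, the event $\mathcal B$ for $m'$ has probability tending to one. This contradicts Theorem 3(b). $\square$

### F Proof of Proposition 1

Let $f$ be the density of a score in $\mathcal D$, and put $z_0=(\varrho+\vartheta)\theta/(2\varrho)$. Then $\theta-z_0\to\infty$, and
$$\varphi(z_0)=n^{-\vartheta}\varphi(\theta-z_0),\qquad |\mathcal D|\,\varphi(z_0)\asymp n^{\gamma^\star}=o(k).$$

*Part (a).* Outside $\mathcal D$, take $q_i=0$. Inside $\mathcal D$, take $q_i=1$ below $-z_0-1$, $q_i=0$ above $-z_0$, and $q_i(z)=\sin^2\{\pi(z+z_0)/2\}$ in between. The information equals $\pi^2$ on this unit interval and vanishes elsewhere. Therefore, with $\mathcal V$ computed from $\ell^\star$,
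$$\mathcal I(q)\le n^{\gamma^\star+o(1)}\le B,\qquad \mathcal R(q)=(1+o(1))k,\qquad \mathcal V(q)\le|\mathcal D|\Phi(-z_0)=o(k).$$

Fix $0<\alpha_1<\alpha$ and take $m=\lfloor k/(1-\alpha_1)\rfloor$. Lemma 4 gives $F^\star(m)\le\alpha_1+o(1)$, and (5) holds. By Theorems 2 and 4, the algorithm makes at least $(1-\alpha-o_P(1))k/(1-\alpha_1)$ true discoveries. There are $(1+o_P(1))k$ non-nulls, so letting $\alpha_1\uparrow\alpha$ proves the claim.

*Part (b).* Let $m=\lceil ck\rceil$ and let $q$ be feasible in (2). Let $\tilde q$ be the average of the $q_i$ over $\mathcal D$. By convexity, $|\mathcal D|\int I_{\tilde q}f\le B$.

On the interval $[z_0-2\theta,1]$ we have $f\ge\varphi(z_0)/2$. Since $(\tilde q')^2\le I_{\tilde q}/4$, the Cauchy–Schwarz inequality bounds the oscillation of $\tilde q$ on this interval by $n^{(\gamma-\gamma^\star)/2+o(1)}=o(1)$.

Also, $\int\tilde qf\le m/|\mathcal D|\to0$, so $\inf_{[-1,1]}\tilde q\to0$. Hence $\tilde q=o(1)$ on the whole interval, which carries $1-o(1)$ of the non-null distribution. It follows that $m-\mathcal V(q)=o(k)$ uniformly over feasible $q$, so $F(m)\to1$. The true $\ell_i$ are $\theta$-Lipschitz, and Theorem 3(a), applied with $c/2$, completes the proof.

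*Part (c).* Reduce the output to exactly $m=\lceil ck\rceil$ hypotheses, as in Step 1 of Appendix D. It suffices to show that this set contains at least $cm/2$ non-nulls with probability $o(1)$.

On the fixed input $0$, the output is independent of the labels. The probability is then at most $2^mn^{-\vartheta cm/2}\le e^{-m}$ for large $n$.

Any input with $\|z\|_\infty\le M$ is joined to $0$ by $j=\lceil M/\Delta\rceil$ steps between neighbors. Iterate the GDP inequality along these steps and average, using concavity of $\beta_{j\mu}$. On the actual input, the probability is at most
$$\Phi\{\Phi^{-1}(e^{-m})+j\mu\}+o(1).$$
This tends to zero, because $\Phi^{-1}(e^{-m})\sim-\sqrt{2m}$ and $j=o(\sqrt m)$. $\square$
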